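# Minimax Few-Shot Policy Generalization under Effect-Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of covariates is effect-invariant if the conditional average treatment effect given these covariates is the same in every environment. We ask how many outcomes from a new environment this knowledge saves when the policy may use all covariates. We determine the minimax regret, up to universal constants, for every class of binary treatment rules. The VC dimension of the class is replaced by its *split dimension*, which only measures how the rules separate individuals who share the invariant covariates. It can equal one when the VC dimension is infinite. The optimal method needs no additional unlabeled data, but in general it must leave the class: for some classes it converges at the parametric rate, while every method that returns a member of the class has constant worst-case regret. The sign of the invariant effect already suffices to learn the same classes, and to warm-start a contextual bandit, at worst-case rates that are optimal up to a logarithm. We also find the sharp rate for separable linear effects. There the sign saves nothing, and the magnitude lets unlabeled covariates stand in for outcomes.

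## 1 Introduction

A treatment policy is often deployed outside the population in which it was learned, for example in a new hospital or for a new user of a mobile health application. Saengkyongam et al. (2024) call a set $S$ of covariates *effect-invariant* (e-invariant) if the conditional average treatment effect (CATE) given $X^S$ does not depend on the environment. The best policy based on $X^S$ then transfers without any outcomes from the test environment.

To profit from the other covariates, one generally needs some test outcomes. For this *few-shot* problem, Saengkyongam et al. propose to fit the full CATE under the constraint that it averages to the invariant one. They expect a gain over discarding the training data, but prove no bound. We ask how large the gain can be, for any method.

Consider an example. Let $Z\in\mathbb R^{d-1}$ collect the invariant covariates, and let $W\in\{0,1\}$ be one further covariate with prevalence $v$. For instance, $W$ may be independent of $Z$, and the CATE in environment $e$ may be
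$$\tau_e(z,w)=\psi(z)+(w-v)\,b_e(z),$$
with $\psi$ known from training and $b_e$ unknown. We want to come within $\epsilon\ll v$ of the best linear treatment rule. Without invariance this takes on the order of $d/\epsilon^2$ outcomes. We show that the order with e-invariance is $vd/\epsilon^2$. The saving is large if $W$ is rare. It is only a constant factor if $W$ is balanced, although $S$ omits a single bit.

The starting point is that the gain of a rule $\pi$ over treating nobody equals
$$\mathbb E^e[\pi(Z,0)\,\psi(Z)]+\mathbb E^e\big[(\pi(Z,W)-\pi(Z,0))\,\tau_e(Z,W)\big].$$
Only the second term involves unknown effects. The first term still involves the unknown test distribution of $Z$, and estimating it uniformly over the rules can cost as much as the original problem. Our methods avoid estimating it.

We make four contributions.

1. **The minimax rate for every policy class.** We define the split dimension in Section 2 and show in Section 3 that it determines the minimax regret up to universal constants.
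2. **Optimizing over the class is not enough.** Section 3.1 gives a class of split dimension one on which every method that returns a member of the class fails.
3. **Argmax-invariance and warm starts.** Saengkyongam et al. mention in a footnote a weaker condition, under which only the best treatment given $X^S$ is invariant, and find it insufficient for their zero-shot results. Section 4 shows that it makes exactly the same classes few-shot learnable as e-invariance. The construction also gives a near-minimax answer to their question of how to warm-start a contextual bandit from an invariant set.
4. **The sharp rate for separable effects.** Section 5 treats their separable model with linear function classes and determines when the gain they anticipate occurs.

### 1.1 Further Related Work

Without side information, the minimax regret over a policy class is governed by its VC dimension (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Up to a constant our rate is never worse, and it can tend to zero when theirs does not.

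Constraints from a reduced model fitted on external data are known to improve asymptotic efficiency in parametric models (Imbens and Lancaster, 1994; Chatterjee et al., 2016). Among recent finite-sample results, Kostin et al. (2026) study when a few target labels identify a good member of a collection of invariant regression models. Kwon and Ham (2026) give minimax bounds for regression assisted by a predictor built on other features. A division of labor between outcomes and cheaper observations, like that in Section 5, appears for surrogate outcomes in arXiv:2612.49978. We know of no earlier characterization of the classes that become learnable once a conditional mean given part of the covariates is known.

Several of our tools are borrowed. Including the test point in the optimization and arguing by exchangeability is standard in transductive learning (Haussler et al., 1994; Forster and Warmuth, 2002). The example in Section 3.1 adapts a construction of Daniely and Shalev-Shwartz (2014); see also Montasser et al. (2019). Beygelzimer et al. (2011) and Hopkins et al. (2022) reduce a VC class to a finite set by keeping one representative per pattern on an unlabeled sample. Our classes can have infinite VC dimension, and Section 4 replaces the representative by a unanimous vote. Zhang et al. (2019) warm-start bandits from supervised examples.

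## 2 The split dimension

### 2.1 Few-shot policy learning

We use the few-shot setting of Saengkyongam et al. with two treatments and bounded outcomes. We do not require the covariates to have full support.

**Setting 1.** The covariates are $X=(Z,W)\in\mathcal Z\times\mathcal W$, where $Z=X^S$. The treatment is $T\in\{0,1\}$ and the outcome is $Y\in[0,1]$. An environment $e$ specifies the law of $X$ and the law of $Y$ given $(X,T)$. Its CATE functions are
$$\tau_e(x)=\mathbb E^e[Y\mid X=x,T=1]-\mathbb E^e[Y\mid X=x,T=0],\qquad \tau^S_e(z)=\mathbb E^e[\tau_e(X)\mid Z=z].$$
The training environments supply a function $\psi:\mathcal Z\to[-1,1]$, which is their CATE given $Z$ or an estimate of it.

From the test environment we receive $m\ge1$ independent observations $(X_i,T_i,Y_i)$, in which treatment is assigned at random with known probability $\eta\in(0,1/2]$. We also receive $u\ge0$ further independent covariate vectors. Finally, we fix a reference value $w_0\in\mathcal W$ and a number $v\in(0,1]$, and consider environments with $\mathbb P^e(W\ne w_0)\le v$. The choice $v=1$ imposes no restriction.

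A policy $\pi$ maps $x$ to a probability of treatment, and its value is $V_e(\pi)=\mathbb E^e[\pi(X)\tau_e(X)]$. Let $\Pi$ be a nonempty class of deterministic policies. The regret of a data-dependent policy $\hat\pi$, which need not belong to $\Pi$, is
$$\operatorname{Reg}_e(\hat\pi)=\sup_{\pi\in\Pi}V_e(\pi)-\mathbb E\,V_e(\hat\pi).$$
We study three versions of the minimax regret $\sup_\psi\inf_{\hat\pi}\sup_e\operatorname{Reg}_e(\hat\pi)$. They differ in the range of $e$.

- $R^{\rm eff}$ (e-invariance): $\tau_e^S(Z)=\psi(Z)$ almost surely.
- $R^{\rm arg}$ (argmax-invariance): $\operatorname{sign}\tau_e^S(Z)=\operatorname{sign}\psi(Z)$ almost surely.
- $R^{\rm none}$: no relation between $\tau_e^S$ and $\psi$.

Thus $R^{\rm eff}\le R^{\rm arg}\le R^{\rm none}$.

**Notation.** We write $M=\eta m$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. A *stratum* is a set $\{z\}\times\mathcal W$. The class of all deterministic policies that depend only on $z$ is $\Pi^S$, and $s(z)=\mathbf 1\{\psi(z)>0\}$ is the zero-shot policy. The pseudo-outcome $O=TY/\eta-(1-T)Y/(1-\eta)$ satisfies
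$$\mathbb E^e[O\mid X]=\tau_e(X),\qquad \mathbb E^e[O^2\mid X]\le 2/\eta. \tag{1}$$
The upper bounds use only (1), so they extend to any known propensity with values in $[\eta,1-\eta]$.

Unless stated otherwise, ties are broken by a fixed rule that depends only on the set of maximizers. We assume that suprema and selections are measurable, as can be arranged if $\Pi$ or the covariate space is countable.

### 2.2 Splitting strata

**Definition 2 (Split dimension).** For a deterministic policy $\pi$, let
$$A_\pi=\{(z,w,w'):\pi(z,w)=1,\ \pi(z,w')=0\}.$$
The *split dimension* $D=D_S(\Pi)$ is the VC dimension of the family $\{A_\pi:\pi\in\Pi\}$.

The set $A_\pi$ lists the ordered pairs within a stratum of which $\pi$ treats only the first. Every policy decomposes as $\pi=\pi^0+h_\pi$, where
$$\pi^0(z)=\pi(z,w_0),\qquad h_\pi(z,w)=\pi(z,w)-\pi(z,w_0).$$
For deterministic $\pi$,
$$h_\pi(z,w)=\mathbf 1_{A_\pi}(z,w,w_0)-\mathbf 1_{A_\pi}(z,w_0,w). \tag{2}$$
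The split dimension therefore controls the functions $h_\pi$. It does not control the functions $\pi^0$. We always have $D\le5\operatorname{VC}(\Pi)$; see Appendix A.1.

**Example 3.** (a) The class $\Pi^S$ has $D=0$. More generally, let $\Pi$ consist of the policies that follow some $\pi'\in\Pi'$ when $z$ lies in some region $B\in\mathcal B$, and follow an arbitrary function of $z$ elsewhere. Such a policy has the same set $A_\pi$ as $\pi'\mathbf 1_B$. Hence $D$ is finite whenever $\Pi'$ and $\mathcal B$ are VC classes, although $\operatorname{VC}(\Pi)$ is typically infinite.

(b) Let $\Pi_{\rm lin}$ consist of the rules $\mathbf 1\{\theta_0+\theta^\top z+\beta w>0\}$ on $\mathbb R^{d-1}\times\{0,1\}$, where $d\ge2$. Let $z_1,\dots,z_{d-1}$ be the unit vectors. The choices $\theta_0=-1$, $\beta=2$ and $\theta\in\{0,-2\}^{d-1}$ shatter the triples $(z_i,1,0)$. Hence $d-1\le D\le5(d+1)$.

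## 3 Few-shot generalization through e-invariance

We estimate the contribution of $h_\pi$ from outcomes. The contribution of $\pi^0$ is evaluated, using $\psi$, on a finite group of individuals that contains the one about to be treated.

**Algorithm 1.** Let $n=\lceil m/2\rceil$. To choose a treatment at $x=(z,w)$:

1. Keep the first $2n-1$ observations and set $Z_{2n}=z$.
2. Compute
$$\tilde\pi\in\operatorname*{argmax}_{\pi\in\Pi}\ \sum_{i=1}^{n}h_\pi(X_i)\,O_i+\sum_{i=n+1}^{2n}\pi^0(Z_i)\,\psi(Z_i).$$
3. Return $\hat\pi(x)=\tilde\pi(x)$.

Step 2 is one weighted classification problem over $\Pi$. Its solution depends on $z$ but not on $w$, and the proof uses both facts.

**Theorem 4 (Minimax rate).** Assume Setting 1, and let $\Pi$ have split dimension $D\in\{0,1,\dots,\infty\}$.

(i) In every environment, Algorithm 1 satisfies
$$\operatorname{Reg}_e(\hat\pi)\le C\sqrt{vD/M}+\mathbb E^e|\psi(Z)-\tau_e^S(Z)|.$$

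(ii) For all $m$, $u$, $\eta$ and $v$,
$$R^{\rm eff}\asymp\min\big\{v,\ \sqrt{vD/M}\big\}.$$
The lower bound holds even if the test distribution of $X$ is known.

*Proof.* See Appendix A.2. ∎

In particular, $R^{\rm eff}\to0$ as $m\to\infty$ if and only if $D<\infty$. Unlabeled data change the minimax regret by at most a constant factor.

Part (i) does not assume invariance. Its last term covers both the training error in $\psi$ and any violation of e-invariance. If there are $k$ candidate sets $S$, one can run Algorithm 1 for each on half of the sample and choose among the results on the other half. By Lemma 10, this adds $C\sqrt{\log k/M}$ to the best of the $k$ bounds.

### 3.1 Leaving the class is necessary

Algorithm 1 uses different members of $\Pi$ in different strata. In general one cannot do with a single member.

**Proposition 5.** For $v=1$, there are a class $\Pi\supseteq\Pi^S$ with $D=1$ and a function $\psi$ with the following property. For all $m$ and $u$, every possibly randomized method with $\hat\pi\in\Pi$ has regret at least $1/8$ in some environment with $\tau^S_e=\psi$.

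*Proof.* See Appendix A.3. ∎

This covers empirical welfare maximization over $\Pi$ with any constraint or penalty derived from $\psi$. On the same class, Algorithm 1 has regret at most $C/\sqrt M$.

## 4 Few-shot generalization through argmax-invariance

Algorithm 1 weighs departures from the zero-shot policy $s$ by $|\psi|$. These weights are unavailable if only the sign of $\psi$ transfers. We instead group the policies by the behavior of $h_\pi$ on a sample, and overrule $s$ only when several members of a group agree to do so. The construction uses no outcomes.

**Algorithm 2 (A finite menu of policies).** Let $1\le D\le n$, and let covariate vectors $X_1,\dots,X_{2n-1}$ be given. Put $\kappa=D\log_2(12n/D)$ and $K=\lceil\sqrt{n/\kappa}\,\rceil$. Partition $\Pi$ into cells according to the vector $(h_\pi(X_1),\dots,h_\pi(X_n))$. Each cell $\mathcal C$ contributes one policy $\rho_{\mathcal C}$, defined at $x=(z,w)$ as follows.

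1. Set $Z_{2n}=z$. Say that $\pi$ *covers* an index $i\in\{n+1,\dots,2n\}$ if $\pi^0(Z_i)=s(Z_i)$.
2. Choose $\pi_1,\dots,\pi_K\in\mathcal C$ in turn, each covering as many uncovered indices as possible. Repetitions are allowed.
3. Let $\rho_{\mathcal C}(x)=1-s(z)$ if $\pi_j(x)=1-s(z)$ for all $j$, and let $\rho_{\mathcal C}(x)=s(z)$ otherwise.

Let $\delta_e=\mathbb E^e[\max\{\tau_e^S(Z),0\}-s(Z)\tau_e^S(Z)]$ be the regret of $s$ within $\Pi^S$. It is zero under argmax-invariance.

**Proposition 6.** The menu has at most $2^\kappa$ members. For every environment and every $\pi\in\Pi$, the cell $\mathcal C$ that contains $\pi$ satisfies
$$\mathbb E\,V_e(\rho_{\mathcal C})\ge V_e(\pi)-\delta_e-9\sqrt{\kappa/n}.$$

*Proof.* See Appendix A.4. ∎

Outcomes are now needed only to choose from the menu, which can be done offline or online.

**Theorem 7.** Let $\Pi$ have split dimension $1\le D<\infty$.

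(i) In Setting 1 with $m\ge D$, there is a method that uses $\psi$ only through $s$ and satisfies, in every environment,
$$\operatorname{Reg}_e(\hat\pi)\le\delta_e+C\sqrt{D\log(3m/D)/M}.$$

(ii) Suppose instead that $N\ge D$ independent individuals arrive one at a time, and that we choose each treatment and observe its outcome. Take $v=1$. There is an algorithm, again using only $s$, whose expected cumulative regret against $\Pi$ is at most
$$N\delta_e+C\sqrt{DN\log(3N/D)}.$$
Every algorithm has expected cumulative regret at least $c\sqrt{DN}$ in some environment with $\tau_e^S\equiv0$.

*Proof.* See Appendix A.5. ∎

Together with Theorem 4, this gives
$$R^{\rm arg}\to0\iff R^{\rm eff}\to0\iff D<\infty .$$
For $v=1$, the two minimax regrets differ by at most a factor $C\sqrt{\log(3m/D)}$. For small $v$, the magnitude of the invariant effect can be worth much more.

**Proposition 8 (Linear rules).** For the class $\Pi_{\rm lin}$ of Example 3, with $w_0=0$,
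$$R^{\rm none}\asymp\min\{1,\sqrt{d/M}\},\qquad R^{\rm arg}\asymp\min\{v,\sqrt{d/M}\},\qquad R^{\rm eff}\asymp\min\{v,\sqrt{vd/M}\}.$$

*Proof.* See Appendix A.6. ∎

To reach a regret well below $v$, argmax-invariance thus saves nothing, while e-invariance divides the number of outcomes by a factor of order $1/v$.

## 5 Extension: Separable CATE functions

So far $\tau_e$ has been unrestricted. Saengkyongam et al. (2024, Assumption 5 in the arXiv version) suppose that, almost surely,
$$\tau_e(X)=f(Z)+g(W)\quad\text{for some }f\in\mathcal F,\ g\in\mathcal G. \tag{3}$$
They eliminate $f$ through the identity $f=\psi-\mathbb E^e[g(W)\mid Z=\cdot\,]$ and then optimize over $\mathcal G$ alone. This requires estimates of the conditional expectations.

Let $\mathcal F$ and $\mathcal G$ be linear spaces of dimensions $p\ge1$ and $q\ge2$, as in their linear example. In this section $v=1$, the class $\Pi$ contains all deterministic policies, and the three minimax regrets range only over environments that satisfy (3). A linear projection can replace the conditional expectations, so nothing has to be assumed about them.

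**Algorithm 3.** Let $n=\lceil m/2\rceil$ and $L=m+u+1$. To choose a treatment at $x$:

1. List the covariate vectors as $X_1,\dots,X_{L-1}$, labeled ones first, and set $X_L=x$. Identify each function with its vector of values at these $L$ points.
2. Let $H$ be the orthogonal projection of $\mathbb R^L$ onto $\mathcal F$, and put
$$\mathcal V=\big\{\mathbf 1\{H\psi+(\mathrm{Id}-H)g>0\}:g\in\mathcal G\big\}\subseteq\{0,1\}^L.$$
3. Draw $\hat a$ uniformly from the maximizers of $\sum_{i\le n}a_iO_i$ over $a\in\mathcal V$, and assign treatment $\hat a_L$.

**Theorem 9.** In every environment that satisfies (3), Algorithm 3 has regret at most
$$C\sqrt{q/M}+\sqrt{p/(m+u)}+\big(\mathbb E^e[(\psi(Z)-\tau_e^S(Z))^2]\big)^{1/2}.$$
Moreover,
$$R^{\rm eff}\asymp\min\Big\{1,\ \sqrt{\frac qM}+\sqrt{\frac p{m+u}}\Big\},\qquad R^{\rm arg}\asymp R^{\rm none}\asymp\min\Big\{1,\ \sqrt{\frac{p+q}M}\Big\}.$$

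*Proof.* See Appendix A.7. ∎

E-invariance therefore does not remove the $p$ parameters of $f$. It allows them to be learned from covariates in place of outcomes. The original few-shot setting has $u=0$. With balanced randomization, no method then improves the worst-case rate obtained by discarding the training data. For $q\le M$, the anticipated rate $\sqrt{q/M}$ is attained exactly when $m+u$ is at least of order $pM/q$.

## 6 Conclusion and future work

Once the CATE given $X^S$ is known, the number of outcomes needed to compete with a policy class is determined by how the class splits the strata of $X^S$. Without a model for the full CATE, unlabeled data do not improve the minimax rate, and the sign of the invariant effect already makes the same classes learnable. In the separable linear model, both the magnitude and unlabeled data matter.

Theorems 4 and 9 are sharp up to constants. We have not determined whether the logarithm in Theorem 7(i) is necessary, and the two bounds in Theorem 7(ii) also differ by a logarithmic factor. Our lower bounds use finitely supported covariates, so margin conditions or regular designs may allow larger gains. We have not treated more than two treatments.

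## A Proofs

We drop the subscript $e$. For an index set $I$, the symbol $\langle\cdot\rangle_I$ denotes the average over the observations in $I$.

### A.1 Preliminaries

We use four standard facts.

- **(F1)** A family of VC dimension at most $D$, where $D\ge1$, has at most $(3k/D)^D$ patterns on $k\ge D$ points (Sauer's lemma).
- **(F2)** If $\mathcal V\subseteq\{0,1\}^n$ has VC dimension at most $D$, $y\in\mathbb R^n$, and the $\varepsilon_i$ are independent uniform signs, then $\mathbb E\max_{a\in\mathcal V}\sum_i\varepsilon_ia_iy_i\le C\sqrt D\,\|y\|_2$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).
- **(F3)** If $\phi_0$ is fixed and $\phi$ ranges over a linear space of dimension at most $q$, then the sets $\{\phi_0+\phi>0\}$ have VC dimension at most $q$ (Wenocur and Dudley, 1981).
- **(F4)** With two actions, rewards in $[0,1]$, $k$ experts and $\ell$ rounds, the algorithm Exp4 has expected regret at most $2\sqrt{\ell\log k}$ against each expert (Lattimore and Szepesvári, 2020, Theorem 18.1).

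To see that $D\le5\operatorname{VC}(\Pi)$, let $r=\operatorname{VC}(\Pi)$. The cases $r=0$ and $r=\infty$ are trivial. Otherwise, $k\ge r$ shattered triples involve at most $2k$ covariate vectors. By (F1), $2^k\le(6k/r)^r$, which forces $k<5r$.

**Lemma 10.** Let $(X_i,\xi_i)_{i\le L}$ be i.i.d., and let $I,J$ be disjoint index sets of size $n$. Let $\mathcal V\subseteq\{0,1\}^L$ be a function of $(X_i)_{i\le L}$ with VC dimension at most $D$. Suppose that permuting the $X_i$ permutes the coordinates of $\mathcal V$ in the same way. Then
$$\mathbb E\max_{a\in\mathcal V}\big(\langle a\xi\rangle_I-\langle a\xi\rangle_J\big)\le C\sqrt{D\,\mathbb E[\xi_1^2]/n}.$$
In particular, maximizing $\langle\pi O\rangle_I$ over a fixed class of VC dimension at most $D$ gives regret at most $C\sqrt{D/(\eta n)}$ against that class.

*Proof.* Match $I$ and $J$ in pairs $(i_k,j_k)$, and swap each pair independently with probability $1/2$. This preserves the joint law, so the left side equals
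$$\mathbb E\max_{a\in\mathcal V}\frac1n\sum_k\varepsilon_k(a_{i_k}\xi_{i_k}-a_{j_k}\xi_{j_k}).$$
Split the maximum in two, apply (F2) conditionally on the data, and use Jensen's inequality.

For the last claim, let $J$ index an independent copy of the sample, and let $\hat\pi$ be the maximizer. Then
$$V(\pi)-\mathbb EV(\hat\pi)=\mathbb E[\langle\pi O\rangle_I-\langle\hat\pi O\rangle_J]\le\mathbb E[\langle\hat\pi O\rangle_I-\langle\hat\pi O\rangle_J].$$
Apply the first claim and (1). ∎

The lower bounds use the following form of Assouad's lemma.

**Lemma 11.** Let $\sigma$ be uniform on $\{\pm1\}^r$, and let the data have law $P_\sigma$. Suppose that $\operatorname{KL}(P_\sigma\|P_{\sigma'})\le1/8$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then $\mathbb E[\sigma_i\xi]\le1/4$ for every $i$ and every statistic $\xi\in[-1,1]$.

*Proof.* Given the other coordinates, $\mathbb E[\sigma_i\xi]$ is half the difference between the means of $\xi$ under two neighboring laws. This is at most their total variation distance, which is at most $1/4$ by Pinsker's inequality. ∎

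Whenever we apply Lemma 11, $Y$ is Bernoulli. Its mean is $1/4$ under control, and $1/4$ plus the stated effect under treatment. All Bernoulli parameters that depend on $\sigma$ lie in $[1/6,5/6]$. In this range,
$$\operatorname{KL}(\operatorname{Ber}(a)\|\operatorname{Ber}(b))\le\frac{(a-b)^2}{b(1-b)}\le8(a-b)^2. \tag{4}$$

### A.2 Proof of Theorem 4

*Part 1: Algorithm 1.* Let $(X_{2n},O_{2n})$ be a fresh draw from the test environment, and run the algorithm at $x=X_{2n}$. Put $I=\{1,\dots,n\}$ and $J=\{n+1,\dots,2n\}$.

The maximizer $\tilde\pi$ depends only on the observations in $I$ and on the multiset $\{Z_i:i\in J\}$. It is therefore unchanged when the observations in $J$ are permuted, and
$$\mathbb EV(\hat\pi)=\mathbb E[\tilde\pi(X_{2n})O_{2n}]=\mathbb E\langle\tilde\pi O\rangle_J .$$
Condition on the observations in $I$ and on $(Z_i)_{i\in J}$. Then $\tilde\pi$ is fixed, and $O_i$ has mean $\tau^S(Z_i)$ for $i\in J$. Hence
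$$\mathbb EV(\hat\pi)=\mathbb E\big[\langle h_{\tilde\pi}O\rangle_J+\langle\tilde\pi^0\tau^S\rangle_J\big].$$
For a fixed $\pi\in\Pi$ we also have $V(\pi)=\mathbb E[\langle h_\pi O\rangle_I+\langle\pi^0\tau^S\rangle_J]$. Let $\Phi(\pi)=\langle h_\pi O\rangle_I+\langle\pi^0\psi\rangle_J$ be the normalized objective. Subtracting gives
$$V(\pi)-\mathbb EV(\hat\pi)=\mathbb E[\Phi(\pi)-\Phi(\tilde\pi)]+\mathbb E\big[\langle h_{\tilde\pi}O\rangle_I-\langle h_{\tilde\pi}O\rangle_J\big]+\mathbb E\langle(\pi^0-\tilde\pi^0)(\tau^S-\psi)\rangle_J .$$
The first term is at most zero, and the third is at most $\mathbb E|\psi(Z)-\tau^S(Z)|$.

For the second term, (2) writes $h_\pi$ as a difference of two indicators. Each ranges over a class of VC dimension at most $D$, and each vanishes at $w=w_0$. Apply Lemma 10 to these two classes with $\xi=\pm O\,\mathbf 1\{W\ne w_0\}$. By (1), $\mathbb E\xi^2\le2v/\eta$, so the second term is at most $C\sqrt{vD/M}$. This proves (i).

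*Part 2: the zero-shot policy.* If $\operatorname{sign}\tau^S=\operatorname{sign}\psi$, then for every $\pi$,
$$V(\pi)-V(s)=\mathbb E[h_\pi\tau]+\mathbb E[(\pi^0-s)\tau^S]\le v. \tag{5}$$
Together with Part 1, this proves the upper bound in (ii).

*Part 3: anchored triples.* For $D=0$, the lower bound follows by taking $\tau\equiv0$. Let $D\ge1$. Call a triple *anchored* if it has the form $(z,w,w_0)$ or $(z,w_0,w)$. Let $r$ be the VC dimension of $\{A_\pi\}$ restricted to anchored triples.

A triple $(z,w,w')$ lies in $A_\pi$ if and only if $h_\pi(z,w)-h_\pi(z,w')=1$. By (2), its membership is determined by that of four anchored triples. Hence $r\ge1$. If $r$ is finite and $k\ge r$ triples are shattered, then (F1) gives $2^k\le(12k/r)^r$, so $k<7r$. Thus $r\ge D/7$. If $D=\infty$, we let $r$ be an arbitrarily large integer in what follows.

We obtain points $x_i=(z_i,w_i)$ with $w_i\ne w_0$, and signs $b_i$, for $i\le r$, with the following property. For every $\sigma\in\{\pm1\}^r$, some $\pi_\sigma\in\Pi$ satisfies
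$$b_ih_{\pi_\sigma}(x_i)=1\ \text{ if }\sigma_i=1,\qquad b_ih_{\pi_\sigma}(x_i)\le0\ \text{ if }\sigma_i=-1. \tag{6}$$

*Part 4: the lower bound.* Put $\nu=v/2$, $\lambda=\nu(1-\nu)\ge v/4$ and
$$\epsilon=\tfrac1{16}\min\{1,\sqrt{r/(\lambda M)}\}.$$
In environment $\sigma$, draw a hidden index $U$ uniformly from $\{1,\dots,r\}$. Given $U=i$:

- with probability $\nu$, let $X=x_i$ and let the effect be $b_i\sigma_i\epsilon(1-\nu)$;
- with probability $1-\nu$, let $X=(z_i,w_0)$ and let the effect be $-b_i\sigma_i\epsilon\nu$.

The effect has mean zero given $U$, and $Z$ is a function of $U$. Hence $\tau^S\equiv0$ for every $\sigma$, and we take $\psi\equiv0$. The law of $X$ does not depend on $\sigma$, and $\mathbb P(W\ne w_0)\le v$. Every policy $\rho$ has value
$$V_\sigma(\rho)=\frac{\epsilon\lambda}r\sum_{i=1}^r\sigma_ib_ih_\rho(x_i).$$
By (6), the average of $V_\sigma(\pi_\sigma)$ over $\sigma$ is at least $\epsilon\lambda/2$.

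Revealing the hidden indices can only increase the Kullback–Leibler divergence. By (4), the divergence between neighboring laws of the data is therefore at most
$$\frac{m\eta}{r}\cdot32\epsilon^2\big(\nu(1-\nu)^2+(1-\nu)\nu^2\big)=\frac{32M\lambda\epsilon^2}{r}\le\frac18 .$$
Lemma 11 with $\xi=b_ih_{\hat\pi}(x_i)$ shows that the average of $\mathbb EV_\sigma(\hat\pi)$ is at most $\epsilon\lambda/4$. So in some environment the regret is at least
$$\epsilon\lambda/4\ge c\min\{v,\sqrt{vD/M}\}.\qquad∎$$

### A.3 Proof of Proposition 5

Let $\mathcal Z=\mathcal W=\{0,1,2,\dots\}$. Partition the positive integers into blocks $B_1,B_2,\dots$ with $|B_n|=2n$. Call $F$ a *half* if $F\subset B_n$ and $|F|=n$ for some $n$. Give the halves distinct labels $w_F\ge2$, and define
$$\pi_F(0,w)=\mathbf 1\{w=1\},\qquad\pi_F(z,w)=\mathbf 1\{z\notin F,\ w\ne w_F\}\quad(z\ge1).$$
Let $\Pi$ consist of these policies and $\Pi^S$.

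For $\pi\in\Pi^S$ the set $A_\pi$ is empty. Each $A_{\pi_F}$ is the union of the common part $\{(0,1,w'):w'\ne1\}$ and a set of triples that belong to no other $A_\pi$. So if two triples lie in the same $A_{\pi_F}$, then throughout the family, membership of one of them implies membership of the other. No pair is shattered, and $D=1$.

For a half $F\subset B_n$, define an environment as follows.

- With probability $1/2$, $Z=0$, $W$ is uniform on $\{0,1\}$ and $\tau=2W-1$.
- With probability $1/2$, $Z$ is uniform on $F$, $W=0$ and $\tau=-1$.

In all these environments, $\tau^S(z)$ equals $\psi(z):=-\mathbf 1\{z\ge1\}$. Policies in $\Pi^S$ have value at most zero, and
$$V(\pi_{F'})=\frac14-\frac{|F\setminus F'|}{2n}.$$
The best value in $\Pi$ is therefore $1/4$.

Take $n=4(m+u)$, and let $F$ be a uniformly random half of $B_n$. The data reveal at most $n/4$ elements of $F$. Given the data, every other element of $B_n$ lies in $F$ with probability at most $1/2$. Every half $F'$ has $|F'\cap B_n|\le n$, so $\mathbb E[\,|F\cap F'|\mid\text{data}]\le3n/4$. Thus every member of $\Pi$ has conditional expected regret at least $1/8$. Averaging over the data proves the claim. ∎

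### A.4 Proof of Proposition 6

By (2) and (F1), the functions $h_\pi$ have at most $(12n/D)^D=2^\kappa$ patterns on any $2n$ points. This bounds the number of cells. Any two policies differ in value by at most one, so we may assume $\kappa\le n$.

Let $X_{2n}$ be a fresh draw, and define $I$ and $J$ as in Appendix A.2. Run Algorithm 2 at $x=X_{2n}$ for the cell $\mathcal C$ of $\pi$. Keeping the selected $\pi_1,\dots,\pi_K$ fixed, let $\tilde\rho$ be the vote of step 3, regarded as a policy on all of $\mathcal Z\times\mathcal W$.

The policy $\tilde\rho$ depends only on $(X_i)_{i\in I}$ and on the multiset $\{Z_i:i\in J\}$. Exchangeability and conditioning, as in Appendix A.2, give
$$V(\pi)-\mathbb EV(\rho_{\mathcal C})=\mathbb E\langle(h_\pi-h_{\tilde\rho})\tau\rangle_J+\mathbb E\langle(\pi^0-\tilde\rho^0)\tau^S\rangle_J. \tag{7}$$

*First term.* On a stratum with $s(z)=0$ we have $\tilde\rho=\min_j\pi_j$, and on a stratum with $s(z)=1$ we have $\tilde\rho=\max_j\pi_j$. Minimum and maximum commute with adding a common number. Therefore $h_{\tilde\rho}(x)=h_\pi(x)$ whenever $h_{\pi_j}(x)=h_\pi(x)$ for all $j$. It follows that the first term is at most $2K\,\mathbb E[\Delta]/n$, where
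$$\Delta=\max_{\pi'\in\mathcal C}\#\{i\in J:h_{\pi'}(X_i)\ne h_\pi(X_i)\}.$$

Given the $2n$ points, there are at most $2^\kappa$ disagreement sets $\{i\le2n:h_{\pi'}(X_i)\ne h_\pi(X_i)\}$ with $\pi'\in\Pi$. The event $\Delta\ge t$ means that one of them has at least $t$ elements and lies inside $J$. Swap $i$ and $n+i$ independently with probability $1/2$. This preserves the joint law, and it places a given set of at least $t$ elements inside $J$ with probability at most $2^{-t}$. Hence $\mathbb P(\Delta\ge t)\le2^{\kappa-t}$ and $\mathbb E\Delta\le\kappa+2\le2\kappa$.

*Second term.* Let $b$ be the number of indices that $\pi$ covers but none of $\pi_1,\dots,\pi_K$ covers. The policy $\pi$ was available at every greedy step, so each step covered at least $b$ new indices. Thus $b\le n/K$. Each of these $b$ indices contributes at most one to the sum.

At every other index, $\tilde\rho^0(Z_i)$ equals $\pi^0(Z_i)$ or $s(Z_i)$. In both cases,
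$$(\pi^0-\tilde\rho^0)\tau^S\le\max\{\tau^S,0\}-s\tau^S\quad\text{at }Z_i.$$
The right side is nonnegative and has mean $\delta_e$. So the second term is at most $1/K+\delta_e$.

Finally, $\sqrt{n/\kappa}\le K\le2\sqrt{n/\kappa}$, so (7) is at most
$$4K\kappa/n+1/K+\delta_e\le9\sqrt{\kappa/n}+\delta_e.\qquad∎$$

### A.5 Proof of Theorem 7

(i) The claim is trivial for $m<3D$. Otherwise let $n=\lfloor m/3\rfloor\ge D$. Build the menu from the first $2n-1$ covariate vectors, and choose the member with the largest empirical value on $n$ other observations. The menu has VC dimension at most $\kappa$. By Lemma 10, applied conditionally on the menu, the choice costs at most $C\sqrt{\kappa/M}$. Adding the bound of Proposition 6 proves the claim.

(ii) After round one, divide time into blocks $\{2n,\dots,4n-1\}$ for $n=1,2,4,\dots$, truncating the last block at $N$. Act arbitrarily while $n<D$. This affects at most $4D\le4\sqrt{DN}$ rounds.

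At the start of each later block, build the menu from the $2n-1$ covariate vectors seen so far, and run Exp4 on it during the block. By Proposition 6 and (F4), a block of length $\ell\le2n$ contributes at most
$$\ell\delta_e+9\ell\sqrt{\kappa/n}+2\sqrt{\ell\kappa}\le\ell\delta_e+C\sqrt{nD\log(3N/D)}.$$
Summing over the blocks gives the upper bound.

For the lower bound, use the environments in Part 4 of Appendix A.2 with $v=1$ and with $N$ in place of $M$. Whatever treatments are chosen, each round adds at most $32\lambda\epsilon^2/r$ to the divergence between neighboring laws of the history. By the chain rule, the total is at most $1/8$. The policy used in a given round is a statistic of the history, so by Lemma 11 its average regret against $\pi_\sigma$ is at least $\epsilon\lambda/4$. The sum over the rounds is at least $N\epsilon\lambda/4\ge c\sqrt{DN}$. ∎

### A.6 Proof of Proposition 8

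The rate for $R^{\rm eff}$ follows from Theorem 4 and Example 3(b). The other two upper bounds follow from Lemma 10 and (5).

For the lower bounds we use a second family of environments, which we also need in Appendix A.7. Fix distinct points $z_1,\dots,z_p$ and a point $w_1\ne w_0$. Let $Z$ be uniform on the $z_i$, let $W\in\{w_0,w_1\}$, and put
$$\tau(z_i,w)=\sigma_i\epsilon+\tfrac12\mathbf 1\{w=w_1\},\qquad \sigma\in\{\pm1\}^p,\quad\epsilon\le\tfrac1{16}. \tag{8}$$
Suppose that $\mathbb P(W=w_0\mid Z)\ge1/4$, and that $\Pi$ contains a policy equal to $\mathbf 1\{\tau>0\}$ on the support. Counting only mistakes at the points $(z_i,w_0)$, a policy $\rho$ has regret at least
$$\frac{\epsilon}{4p}\sum_{i=1}^p\frac{1-\sigma_i\,(2\rho(z_i,w_0)-1)}2 .$$
If the hypothesis of Lemma 11 holds, every method therefore has average regret at least $3\epsilon/32$.

Now let $\mathbb P(W=w_1\mid Z)=v/2$. By (4), neighboring laws of the data have divergence at most $32M\epsilon^2/p$.

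- The choice $\epsilon=\frac1{16}\min\{1,\sqrt{p/M}\}$ gives $R^{\rm none}\ge c\min\{1,\sqrt{p/M}\}$.
- The choice $\epsilon=\frac1{16}\min\{v,\sqrt{p/M}\}$ makes $\tau^S(z_i)=\sigma_i\epsilon+v/4$ positive for every $\sigma$. Hence
$$R^{\rm arg}\ge c\min\{v,\sqrt{p/M}\}. \tag{9}$$

For $\Pi_{\rm lin}$, take $p=d-1$, the unit vectors $z_i$, and $w_1=1$. Then (8) is linear in $(z,w)$, so $\mathbf 1\{\tau>0\}$ is a linear rule. ∎

### A.7 Proof of Theorem 9

*Part 1: upper bounds.* Let $X_L$ be a fresh draw. Attach unobserved pseudo-outcomes to $X_L$ and to the unlabeled vectors, so that $(X_i,O_i)_{i\le L}$ are i.i.d. Let $I$ be the first $n$ indices and $J$ the last $n$. These sets are disjoint because $L\ge2n$.

The family $\mathcal V$ has the permutation property required in Lemma 10, and its VC dimension is at most $q$ by (F3). The pairs $(\hat a_i,O_i)$ with $i\notin I$ all have the same law. Hence
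$$\mathbb EV(\hat\pi)=\mathbb E[\hat a_LO_L]=\mathbb E\langle\hat aO\rangle_J\ge\mathbb E\langle\hat aO\rangle_I-C\sqrt{q/M}.$$

Let $f$ and $g$ be as in (3). Put $t=H\psi+(\mathrm{Id}-H)g$ and $a^*=\mathbf 1\{t>0\}\in\mathcal V$. Since $\hat a$ is a maximizer and $a^*$ depends only on the covariates,
$$\mathbb E\langle\hat aO\rangle_I\ge\mathbb E[a_1^*\tau(X_1)]\ge\mathbb E\max\{\tau(X_1),0\}-\mathbb E|t_1-\tau(X_1)|.$$
The first term on the right is the optimal value. Since $Hf=f$,
$$t-\tau=H(\psi-\tau^S)+H(\tau^S-\tau).$$
Given $Z_1,\dots,Z_L$, the matrix $H$ is fixed, and the entries of $\tau^S-\tau$ are independent and centered with variance at most one. So $\mathbb E\|H(\tau^S-\tau)\|_2^2\le\mathbb E\operatorname{tr}H\le p$. Exchangeability, Minkowski's inequality and $\|H\|\le1$ now give
$$\mathbb E|t_1-\tau(X_1)|\le\Big(\frac1L\mathbb E\|t-\tau\|_2^2\Big)^{1/2}\le\big(\mathbb E[(\psi(Z)-\tau^S(Z))^2]\big)^{1/2}+\sqrt{p/L}.$$
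This proves the bound for Algorithm 3, and hence the upper bound on $R^{\rm eff}$.

For $R^{\rm none}$, apply Lemma 10 to the rules $\mathbf 1\{f+g>0\}$ with $f\in\mathcal F$ and $g\in\mathcal G$. They include an optimal policy and have VC dimension at most $p+q$.

*Part 2: lower bounds.* A linear space of functions of dimension $k$ interpolates arbitrary values on some $k$ points. Choose such points $z_1,\dots,z_p$ for $\mathcal F$ and $w_0,\dots,w_{q-1}$ for $\mathcal G$. The reference value may be chosen freely because $v=1$.

First, apply Part 4 of Appendix A.2 with $r=q-1$, $x_i=(z_1,w_i)$ and $b_i=1$. Property (6) holds because $\Pi$ contains all deterministic policies. On the support, $\tau$ is a function of $w\in\{w_0,\dots,w_{q-1}\}$, so (3) holds with $f=0$. Thus $R^{\rm eff}\ge c\min\{1,\sqrt{q/M}\}$.

Second, the functions (8) satisfy (3). So (9) gives $R^{\rm arg}\ge c\min\{1,\sqrt{p/M}\}$. Together with the first bound and $R^{\rm eff}\le R^{\rm arg}\le R^{\rm none}$, this proves the rates for $R^{\rm arg}$ and $R^{\rm none}$.

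Third, use (8) with
$$\mathbb P(W=w_1\mid Z=z_i)=\tfrac12-2\sigma_i\epsilon .$$
Then $\mathbb P(W=w_0\mid Z)\ge1/4$, and $\tau^S\equiv1/4$ for every $\sigma$. These environments are therefore e-invariant with $\psi\equiv1/4$. By (4), each covariate vector adds at most $128\epsilon^2/p$ to the divergence between neighboring laws. Each outcome adds at most $32\eta\epsilon^2/p\le16\epsilon^2/p$. The total is at most $144(m+u)\epsilon^2/p$, which is at most $1/8$ for
$$\epsilon=\tfrac1{34}\min\{1,\sqrt{p/(m+u)}\}.$$
Appendix A.6 then gives $R^{\rm eff}\ge3\epsilon/32$. Combined with the first bound, this proves the rate for $R^{\rm eff}$. ∎
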